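# Universal Topologies for Minimizing Polarization and Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Musco, Musco and Tsourakakis showed how to compute, from the innate opinions of $n$ agents, the network of total edge weight $m$ that minimizes polarization plus disagreement in the Friedkin–Johnsen model. They asked whether Erdős–Rényi graphs or expanders always come close to this optimum. We study the general form of their question:

> Is there one network, fixed in advance, on which every population can be placed so that polarization plus disagreement is nearly minimal?

We show that there is not, and determine how close one can get when $m\ge n$. Regular graphs, and Erdős–Rényi graphs of degree $\omega(\log n)$, lose a factor $\Omega(n)$ on some opinions. An explicit weighted power law network loses at most $1+\ln n$ on all opinions, and needs only their ranking. This is optimal among rank-based designs, including the leading constant. Even with arbitrary placement, every network loses at least $(\frac14-o(1))\ln n$ on some opinions.

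For $n^{-1/2}\le\epsilon\le1$, a catalog of $n^{\Theta(1/\sqrt\epsilon)}$ networks is necessary and sufficient for a $(1+\epsilon)$ approximation. If both the design and the optimum are simple graphs with $m\ge 2n$ edges, the best factor for a single graph is $\Theta(\log(n^2/m))$.

## 1 Introduction

The links that a platform recommends affect how far opinions spread apart (*polarization*) and how much linked users differ (*disagreement*). Musco, Musco and Tsourakakis [14] asked which network minimizes the sum of the two. They proved that the problem is convex, and that $O(n/\epsilon^2)$ edges suffice for a $(1+\epsilon)$ approximation.

Their network is recomputed for each opinion vector, so it does not tell us whether good networks share a common shape. Their experiments suggested one: Erdős–Rényi graphs did well, and power law graphs did poorly. They left open whether Erdős–Rényi graphs, or expanders, always approximate the optimum.

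We answer this question and the corresponding one for every other topology. A *placement* assigns the agents bijectively to the nodes of a network. Placement *by rank* puts the agent with the $i$-th largest opinion on node $i$. The *ratio* of a placed network is its polarization plus disagreement, divided by the optimum for the same opinions and the same total weight.

**• A single topology.** Our first problem fixes the network before the opinions are known.

> **Problem 1.** What is the smallest worst-case ratio of one network with $n$ nodes and total weight $m$?

Theorem 1 shows that the ratio of an Erdős–Rényi graph of degree $\omega(\log n)$ ranges from about $2$ to about $n$, depending on the opinions. For $m\ge n$, Theorems 1–3 give the following worst-case ratios.

| Network | Placement | Opinions | Worst-case ratio |
|---|---|---|---|
| Erdős–Rényi, degree $\omega(\log n)$ | arbitrary | all | $(1+o(1))n$ |
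| any regular graph | arbitrary | all | at least $n/3$ |
| best possible | by rank | all | $(1+o(1))\ln n$ |
| best possible | arbitrary | all | $\Theta(\log n)$ |
| best possible | arbitrary | binary | $(\frac14+o(1))\ln n$ |

The networks attaining the last three rows have power law degrees with exponent 2. This is forced: any network with ratio $n^{o(1)}$ obeys the same law on the larger half of its degrees, up to $n^{o(1)}$ factors and an additive one.

**• A catalog of topologies.** Since one network is not enough, we ask how many are needed.

> **Problem 2.** How large must a catalog of networks be if, for every opinion vector, some member has a placement with ratio at most $1+\epsilon$?

Theorem 4 shows that the answer is $n^{\Theta(1/(\epsilon+\sqrt\epsilon))}$ for $m\ge n$ and $n^{-1/2}\le\epsilon\le c\ln n$, where $c>0$ is a constant. Thus, apart from the placement, $\Theta(\log n/(\epsilon+\sqrt\epsilon))$ bits about the opinions are necessary and sufficient to choose the network.

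**• Unweighted graphs.** These effects persist without large edge weights. Theorem 5 compares simple graphs having $m\ge2n$ edges with the best such graph. Graphs of maximum degree $O(m/n)$ lose $\Omega(n^2/m)$, while the best single graph loses $\Theta(\log(n^2/m))$.

**Roadmap.** Section 2 discusses earlier work. Section 3 states and proves our results, and Section 4 lists open questions.

**Notation.** A network is an undirected graph on $[n]$, $n\ge2$, with nonnegative edge weights summing to $m>0$. Its Laplacian is $L=D-A$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Its weighted degrees in sorted order are $d_1\ge\dots\ge d_n$.

A vector is *centered* if its entries sum to zero, and *sorted* if they are non-increasing. The vectors $u_a$ and $v_a$ are the uniform distributions on the first $a$ and the last $a$ nodes. For distributions $p,q$ with $\operatorname{supp}p\subseteq\operatorname{supp}q$, let
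$$\chi^2(p\|q)=\sum_{i:q_i>0}\frac{(p_i-q_i)^2}{q_i}=\sum_{i:q_i>0}\frac{p_i^2}{q_i}-1 .$$

## 2 Related Work

**Friedkin–Johnsen opinion dynamics.** In the model of [11], innate opinions $s\in[0,1]^n$ lead to expressed opinions $(I+L)^{-1}s$. Let $\bar s$ be $s$ minus its mean, and let $z=(I+L)^{-1}\bar s$. The polarization–disagreement index of [14] is
$$\mathcal I_{G,s}=z^Tz+z^TLz=\bar s^T(I+L)^{-1}\bar s .$$
Zhu, Bao and Zhang [19] minimize it by adding links to a given graph.

**Design with limited knowledge of opinions.** Chen, Lijffijt and De Bie [6] and Rácz and Rigobon [16] modify a network to guard against worst-case opinions. For polarization, [16] shows that this amounts to maximizing the spectral gap, which favors expanders. These works bound the absolute value of the objective. We compare with the optimum for each opinion vector, as the question in [14] requires. Cinus et al. [8] reconstruct unknown opinions from queries before optimizing. We know of no earlier bounds for Problems 1 and 2. The rank-based version of Problem 1 is an instance of *distortion*, a notion introduced in voting by Procaccia and Rosenschein [15].

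**Optimizing over graph topologies.** Mikaberidze and Taylor [13] find that networks optimized for synchronizing known oscillators are bipartite, and give more weight to extreme nodes. Rácz and Rigobon [16] observe experimentally that their heuristics make extreme agents more central. The $\ell_1$ bounds in Section 3.1 are a graph version of Elfving's theorem [10] and of its regularized form, due to Sagnol and Pauwels [17]. We prove the bounds we need, and do not claim that principle as new. Our product networks are modeled on those of Chung and Lu [7].

**Approximating monotone distributions.** Harmonic weights are a standard hedge when only a ranking is known; see, for example, [5]. We reduce Problem 2 to covering monotone distributions in $\chi^2$ divergence. For small radius, our lower bound adapts the hypercube construction of Birgé [3], and our upper bound uses the adaptive partitions of Birman and Solomjak [4]. Acharya, Daskalakis and Kamath [1] use $\chi^2$ approximations of monotone distributions for testing. Compton et al. [9] study related covers in Kullback–Leibler divergence.

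## 3 Proposed Method

### 3.1 Polarization, Disagreement and Energy

Let $\mathrm{OPT}(s)$ be the minimum of $\mathcal I_{G,s}$ over networks of total weight $m$. By continuity it is also the infimum over connected networks, which is the benchmark in [14]. We exclude constant $s$, for which every index is zero. Ratios are unchanged when $s$ is shifted or scaled, so in proofs $s$ is any nonzero centered real vector.

**An example.** The table compares two networks on two populations, with $n$ even and the best placement.

| | $s=(1,\frac12,\dots,\frac12,0)$ | two equal camps at $0$ and $1$ |
|---|---|---|
| one edge of weight $m$ | $\frac{1/2}{1+2m}$ | $\frac{n-2}4+\frac{1/2}{1+2m}$ |
| uniform perfect matching | $\frac{1/2}{1+4m/n}$ | $\frac{n/4}{1+4m/n}$ |

For $m=n^2$, each network is worse than the other by a factor of order $n$ on one population. A fixed network must reserve weight for extreme groups of every size $1,2,4,\dots$. This is the source of the logarithm in our results.

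We will use the identity
$$\mathcal I_{G,s}=\max_x\ \big(2x^Ts-x^T(I+L)x\big)=\max_{x\ne0}\frac{(x^Ts)^2}{x^T(I+L)x}.\tag{1}$$
Define the *energy* of a centered vector $r$ by $\mathcal E_G(r)=\sup_x(2x^Tr-x^TLx)$. Equivalently, it is the least $E\ge0$ such that $(x^Tr)^2\le E\,x^TLx$ for all $x$, and is infinite if there is no such $E$.

**Lemma 1.** For every network $G$,
$$\mathcal I_{G,s}=\min_{r\text{ centered}}\big(\|s-r\|_2^2+\mathcal E_G(r)\big),\qquad\text{and}\qquad \mathcal E_G(r)\ge\frac{\|r\|_1^2}{4m}.$$

*Proof.* The first expression maximized in (1) equals $[2x^T(s-r)-x^Tx]+[2x^Tr-x^TLx]$, which is at most $\|s-r\|_2^2+\mathcal E_G(r)$. For $r=Lz$ we have $s-r=z$ and $\mathcal E_G(r)=z^TLz$, so equality is attained. For the second claim take $x=\operatorname{sign}(r)$, which has $x^TLx\le4m$. ∎

For distributions $q,q'$ that are not the same point mass, the *product network* $G(q,q')$ has weights $w_{ij}\propto q_iq'_j+q_jq'_i$ for $i\neq j$, scaled to total $m$.

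**Lemma 2.** Let $p,p'$ be distributions supported within the supports of $q,q'$ respectively. Then
$$\mathcal E_{G(q,q')}(p-p')\le\frac{1+\chi^2(p\|q)+\chi^2(p'\|q')}{m}.$$

*Proof.* The unscaled weights sum to at most 1. Hence, with $\Delta=x^T(q-q')$,
$$x^TLx\ge m\sum_{i,j}q_iq'_j(x_i-x_j)^2=m\big(\Delta^2+\operatorname{Var}_qx+\operatorname{Var}_{q'}x\big).\tag{2}$$
Write $x^T(p-p')=\Delta+x^T(p-q)-x^T(p'-q')$. By Cauchy–Schwarz, $|x^T(p-q)|\le\sqrt{\chi^2(p\|q)\operatorname{Var}_qx}$, and likewise for $p',q'$. Applying Cauchy–Schwarz to the three terms and using (2) proves the claim. ∎

A nonzero centered vector $r$ can be written as $\frac12\|r\|_1(p-p')$, where $p$ and $p'$ are its normalized positive and negative parts. Take $r=s$, $q=p$ and $q'=p'$ in the two lemmas, and take $x=\operatorname{sign}(s)$ in (1). This gives
$$\frac{\|s\|_1^2}{n+4m}\le\mathrm{OPT}(s)\le\frac{\|s\|_1^2}{4m}.\tag{3}$$
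Applying Lemma 1 to an optimal network gives a centered $r$ with
$$\|s-r\|_2^2+\frac{\|r\|_1^2}{4m}\le\mathrm{OPT}(s).\tag{4}$$

An *$\eta$-cover on $[n]$* is a set $Q$ of distributions of full support such that every sorted distribution $p$ has $\chi^2(p\|q)\le\eta$ for some $q\in Q$.

**Lemma 3.** An $\eta$-cover $Q$ yields, for every $m$, a catalog of at most $|Q|^2$ connected networks that has ratio at most $1+2\eta$ under placement by rank.

*Proof.* Use all networks $G(q,q')$ in which $q$ and the reversal of $q'$ belong to $Q$. Let $s$ be sorted, and take $r$ from (4). Sorting $r$ preserves $\|r\|_1$ and, by the rearrangement inequality, does not increase $\|s-r\|_2$. So we may assume $r$ is sorted.

If $r=0$, every network is optimal by Lemma 1. Otherwise $r=\frac12\|r\|_1(p-p')$, where $p$ and the reversal of $p'$ are sorted. By Lemma 2, some catalog member has $\mathcal E_G(r)\le(1+2\eta)\|r\|_1^2/(4m)$. Now apply Lemma 1 and (4). ∎

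### 3.2 Erdős–Rényi Graphs and Expanders

Let $\kappa(s)=n\|\bar s\|_2^2/\|\bar s\|_1^2$. It lies in $[1,n/2]$, by Cauchy–Schwarz and because $\|\bar s\|_\infty\le\|\bar s\|_1/2$. The first population in the example attains $n/2$, and the second attains $1$.

**Theorem 1.** Let $d=2m/n$. For every network, opinion vector and placement,
$$\frac{2d}{1+\lambda_n}\,\kappa(s)\le\frac{\mathcal I_{G,s}}{\mathrm{OPT}(s)}\le\frac{1+2d}{1+\lambda_2}\,\kappa(s).$$

*Proof.* Combine (3) with $\|s\|_2^2/(1+\lambda_n)\le\mathcal I_{G,s}\le\|s\|_2^2/(1+\lambda_2)$. ∎

A regular graph has $\lambda_n\le2d$, so for $d\ge1$ its worst-case ratio is at least $n/3$, however well it expands.

Now take an Erdős–Rényi graph with edge probability $\rho=\omega(\log n/n)$. With high probability $\lambda_2,\lambda_n=(1+o(1))n\rho$, a standard consequence of the matrix Chernoff bound [18]. Its ratio is then $(2+o(1))\kappa(s)$, simultaneously for all opinions and placements. So the question of [14] has a negative answer, and these graphs give a constant factor exactly when $\kappa(s)$ is bounded.

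### 3.3 Optimizing over Single Topologies

The *harmonic network* has weights
$$w_{ij}\ \propto\ \frac1{(2i-1)(2n-2j+1)}+\frac1{(2j-1)(2n-2i+1)}.$$
Under placement by rank, its hubs are the extreme agents on both sides.

Put $\nu=\min\{n,m/\ln n\}$. For $m\ge n$ we have $\ln\nu=(1-o(1))\ln n$. A *random network* below is drawn, independently of the opinions, from any distribution on networks of total weight $m$.

**Theorem 2.** Under placement by rank:

(a) The harmonic network has ratio at most $1+\ln n$ for every $m$ and every $s$.

(b) Every random network has expected ratio at least $\ln\nu-4$ on some $s$ with at most three distinct values.

*Proof.* (a) Let $h=\sum_{i\le n}1/(2i-1)$ and $q^*_i=1/((2i-1)h)$. Since $\frac1{2i-1}\le\frac12\ln\frac i{i-1}$ for $i\ge2$, we have $h\le1+\frac12\ln n$. For every sorted distribution $p$,
$$\sum_i\frac{p_i^2}{q^*_i}=h\sum_{i,j}p_{\max(i,j)}^2\le h\sum_{i,j}p_ip_j=h.\tag{5}$$
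So $\{q^*\}$ is a $(\frac12\ln n)$-cover. The network that Lemma 3 builds from it is the harmonic network.

(b) We may assume $\nu>e^4$. Let $K=\lfloor\nu/2\rfloor$ and $H=\sum_{a\le K}1/a$. Then
$$H\ge\ln\nu-\ln2,\qquad KH\le\tfrac\nu2\cdot2\ln n\le m.\tag{6}$$
Draw $a\in[K]$ with probability $1/(aH)$. Let $f_a(i)=(2i-1)/a$ for $i\le a$, and $f_a(i)=0$ otherwise, so that $\sum_if_a(i)=a$. By convexity, $\sum_{a\ge i}a^{-t}\le\int_{i-1/2}^\infty y^{-t}\,dy$ for $t=2,3$. Therefore, for every $i$,
$$\mathbb E f_a(i)\le 2/H,\qquad\mathbb E f_a(i)^2\le2/H.\tag{7}$$

Let $b$ be an independent copy of $a$. Take the sorted opinions $s=u_a-v_b$ and the test vector $x_i=f_a(i)-f_b(n+1-i)$. Since $2K\le n$, we have $x^Ts=2$, and (3) gives $\mathrm{OPT}(s)\le1/m$.

The product $x_ix_j$ is nonnegative unless one index is among the first $K$ and the other is among the last $K$. In that case $x_i$ and $x_j$ are independent. So (7) gives $\mathbb E(x_i-x_j)^2\le4/H+8/H^2$ for all pairs, and also $\mathbb E\|x\|_2^2\le4K/H$. For every network, then,
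$$\mathbb E\,x^T(I+L)x\le\frac{4m}H\Big(1+\frac2H+\frac Km\Big).$$
By (1), Jensen's inequality and (6), the expected ratio is at least
$$\frac{H}{1+2/H+K/m}\ge H-2-\frac{KH}m\ge\ln\nu-4.$$
Average over the random network and fix the worst pair $(a,b)$. ∎

For $m\ge n\ln n$, the two bounds differ by an additive 5. Next we allow the placement to depend on both the network and the exact opinions.

**Theorem 3.** Under arbitrary placement, and for opinions in $\{0,1\}^n$:

(a) Every random network has expected ratio at least $\frac14\ln\nu-\frac13$ on some such $s$.

(b) If a network has ratio at most $\alpha$ on all such $s$, then for every integer $1\le a<n/2$,
$$\frac m{4\alpha a}-1\le d_a\le\frac{2m}a.$$

(c) For every $m$, some network has ratio at most $\frac14\ln n+O(\sqrt{\ln n})$ on all such $s$.

*Proof.* Suppose the ones are placed on a set $S$. After centering, $s=\mathbf 1_S-\frac{|S|}n\mathbf 1$, and (3) gives
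$$\mathrm{OPT}(s)\le|S|^2(1-|S|/n)^2/m.\tag{8}$$

(a) Again assume $\nu>e^4$. Draw $a$ as before, and let $|S|=a$. Let $x$ equal $f_a(j)$ on the member of $S$ with the $j$-th largest degree, and zero outside $S$. Then $x^Ts=a(1-a/n)$. Since $x\ge0$, we have $x^TLx\le x^TDx$, and so
$$x^T(I+L)x\le Y_a:=\sum_{j\le K}(1+d_j)f_a(j)^2.$$
By (1) and (8), every placement has ratio at least $m/Y_a$. By (7), $\mathbb EY_a\le2(K+2m)/H$. Jensen's inequality and (6) bound the expected ratio below by
$$\frac{H}{4(1+K/(2m))}\ge\frac H4-\frac18\ge\frac14\ln\nu-\frac13.$$
Average over the network and fix the worst $a$.

(b) The upper bound holds because the degrees sum to $2m$. For the lower bound let $|S|=2a$. At least $a$ members of $S$ have degree at most $d_a$. Taking $x$ in (1) to be the indicator of $a$ such members gives
$$\mathcal I_{G,s}\ge\frac{a(1-2a/n)^2}{1+d_a}.\tag{9}$$
With (8), this gives $\alpha\ge m/(4a(1+d_a))$.

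(c) Use $G(q,q)$ with $q=(1-\theta)q^*+\theta u_n$ and $\theta=1/(1+\sqrt{h/2})$. By (2) and Cauchy–Schwarz, $\mathcal E_G(r)\le\frac1{2m}\sum_ir_i^2/q_i$ for all centered $r$.

Place the smaller camp on the first $a\le n/2$ nodes. Averaging the vector $r$ of (4) within each camp increases neither term of (4). So we may take $r$ to be a multiple of $r_0=u_a-v_{n-a}$. By (5),
$$\mathcal E_G(r_0)\le\frac1{2m}\Big(\frac h{1-\theta}+\frac2\theta\Big)=\big(1+\sqrt{h/2}\big)^2\,\frac{\|r_0\|_1^2}{4m}.$$
By Lemma 1 the ratio is at most $(1+\sqrt{h/2})^2$, and $h\le1+\frac12\ln n$. ∎

Part (b) says that $d_a$ scales as $m/a$, which is the rank form of a power law with exponent 2. The placement matters: the power law graphs that did poorly in [14] were generated without reference to the opinions.

### 3.4 Optimizing over Catalogs

Let $k(n,m,\epsilon)$ be the smallest size of a catalog in Problem 2.

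**Theorem 4.** There are absolute constants $c,C>0$ such that, for all sufficiently large $n$, all $m\ge n$ and all $n^{-1/2}\le\epsilon\le c\ln n$,
$$\frac{c\ln n}{\epsilon+\sqrt\epsilon}\le\ln k(n,m,\epsilon)\le\frac{C\ln n}{\epsilon+\sqrt\epsilon}.$$
The upper bound holds with placement by rank, and for every $m>0$.

The choice of catalog member may depend on the opinion values. We first determine the size of $\eta$-covers, and then show that every catalog yields a cover.

**Lemma 4.** For $1/n\le\eta\le\ln n$, there is an $\eta$-cover $Q$ on $[n]$ with $\ln|Q|=O(\ln n/(\eta+\sqrt\eta))$.

*Proof.* Choose $N=2^J-1$ with $n\le N<2n$. It suffices to construct a cover on $[N]$: we can pad $p$ with zeros, and conditioning $q$ on $[n]$ does not increase $\sum_ip_i^2/q_i$.

Split $[N]$ into the blocks $[2^j,2^{j+1})$ for $0\le j<J$. For sorted $p$, put $\mu_j=2^jp_{2^j}$. Each $\mu_j$ is at most twice the mass of $(2^{j-1},2^j]$, so $\sum_j\mu_j\le2$.

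We will choose a positive vector $y\ge p$ from a short list and use $q=y/Z$, where $Z=\sum_iy_i$. Let $R=\sum_i(y_i-p_i)^2/y_i$. Since $1+\chi^2(p\|q)=Z\sum_ip_i^2/y_i=Z(2-Z+R)$, we have
$$\chi^2(p\|q)\le\min\{Z-1,\ ZR\}.\tag{10}$$

*Case $\eta\ge2$.* Let $T=\lfloor(1+\eta)/3\rfloor$. Divide the blocks into $B=\lceil J/T\rceil$ groups of at most $T$ blocks each. For a group $g$, let $c_g=1+\lfloor B\sum_{j\in g}\mu_j\rfloor$, so that $\sum_gc_g\le3B$. On block $j\in g$, set $y_i=c_g/(B2^j)$.

Then $y\ge p$ and $Z\le3T\le1+\eta$, so (10) gives $\chi^2(p\|q)\le\eta$. There are at most $\binom{3B}B\le8^B$ vectors $(c_g)$, and $B=O(\ln n/\eta)$.

*Case $\eta<2$.* Let $\delta\le1$ be a small constant multiple of $\sqrt\eta$. It suffices to achieve divergence $O(\delta^2)$ with $\exp(O(\ln n/\delta))$ vectors.

The distribution $\tilde p=(p+\delta^2\mathbf 1/N)/(1+\delta^2)$ satisfies $1+\chi^2(p\|q)\le(1+\delta^2)^2(1+\chi^2(\tilde p\|q))$. Replacing $p$ by $\tilde p$, we may assume that all $p_i\ge e^{-\Lambda}$, where $\Lambda=\ln(2N/\delta^2)=O(\ln n)$.

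For an interval $U$, let $p_U^+$ and $p_U^-$ be the largest and smallest values of $p$ on it, and put
$$\theta_U=1-p_U^-/p_U^+\le\ln(p_U^+/p_U^-).$$
Start with the blocks, at depth 0, and halve an interval at depth $t$ whenever $\theta_U>2^t\delta^2$. Singletons are never split. On each final interval $U$, let $y$ take the value $y_U$ obtained by rounding $p_U^+$ up to an integer power of $e^{-\delta}$.

We first count the possible vectors $y$. The intervals at any one depth are disjoint, so their $\theta_U$ sum to at most $\Lambda$. The number of splits is therefore at most
$$\sum_{t\ge0}\min\Big\{J2^t,\frac{\Lambda}{2^t\delta^2}\Big\}=O\Big(\frac{\sqrt{J\Lambda}}\delta\Big)=O\Big(\frac{\ln n}\delta\Big).$$
One bit for each interval examined describes the partition. The values $y_U$ form a non-increasing sequence of length $O(\ln n/\delta)$, drawn from at most $1+\Lambda/\delta$ levels. So $O(\ln n/\delta)$ bits describe $y$.

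Now we bound the error. We have $Z\le e^\delta\sum_j\mu_j\le2e$. On a final interval $U$ in block $j$,
$$0\le1-p_i/y_U\le\delta+\theta_U,\qquad|U|\theta_U\le2^j\delta^2,\qquad y_U\theta_U\le e(p_U^+-p_U^-).$$
Within block $j$, the differences $p_U^+-p_U^-$ sum to at most $p_{2^j}$. Hence
$$R\le2\sum_U|U|y_U(\delta^2+\theta_U^2)\le2\delta^2Z+2e\delta^2\sum_j\mu_j=O(\delta^2),$$
and (10) completes the proof. ∎

**Lemma 5.** For sufficiently large $K$ and $1/K\le\eta\le(\ln K)/200$, every $\eta$-cover $Q$ on $[K]$ has $\ln|Q|=\Omega(\ln K/(\eta+\sqrt\eta))$.

*Proof.* In each case we draw a random sorted $p$ that any fixed $q$ is unlikely to cover.

*Case $\eta\ge2^{-10}$.* Let $\beta=1+\eta$, $J=\lfloor\log_2K\rfloor$ and $B=\lfloor J/(128\beta)\rfloor\ge1$. Choose a uniformly random $B$-element set $S\subseteq[J]$, and let $p=\frac1B\sum_{j\in S}u_{2^j}$. For $j\in S$, the interval $A_j=(2^{j-1},2^j]$ has $p(A_j)\ge1/(2B)$. If $q$ covers $p$, then Cauchy–Schwarz gives
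$$\beta\ge\sum_i\frac{p_i^2}{q_i}\ge\sum_{j\in S}\frac1{4B^2q(A_j)}.$$
So at least half of the indices in $S$ satisfy $q(A_j)\ge1/(8\beta B)$. At most $8\beta B\le J/16$ indices of $[J]$ have this property. By a union bound, $q$ covers $p$ with probability at most $2^B16^{-B/2}=2^{-B}$. Thus $|Q|\ge2^B$.

*Case $\eta<2^{-10}$.* Let $\delta=16\sqrt\eta<\frac12$, $\gamma=\frac{1+\delta}{1-\delta}\le e^{3\delta}$ and $B=\lfloor\ln K/(12\delta)\rfloor\ge1$. Starting from the first point, form consecutive cells of sizes $2\lceil\gamma^j\rceil$ for $j=1,\dots,B$. They use at most $4BK^{1/4}\le K$ points, because $\delta\ge16/\sqrt K$.

For $\sigma\in\{0,1\}^B$, let $p^\sigma$ be proportional to $\gamma^{-j}(1+\delta\sigma_j)$ on the first half of cell $j$, to $\gamma^{-j}(1-\delta\sigma_j)$ on its second half, and to zero outside the cells. The choice of $\gamma$ makes $p^\sigma$ sorted.

Before normalization, each cell has a mass in $[2,4]$ that does not depend on $\sigma$. So each coordinate on which $\sigma$ and $\tau$ differ adds at least $\delta/(2B)$ to $\|p^\sigma-p^\tau\|_1$. Also $\|p-q\|_1\le\sqrt{\chi^2(p\|q)}$. If one $q$ covers both $p^\sigma$ and $p^\tau$, then $\|p^\sigma-p^\tau\|_1\le\delta/8$, so $\sigma$ and $\tau$ differ in at most $B/4$ coordinates. By Hoeffding's inequality, $q$ covers at most a fraction $e^{-B/8}$ of the family. Thus $|Q|\ge e^{B/8}$. ∎

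*Proof of Theorem 4.* The upper bound follows from Lemmas 3 and 4 with $\eta=\epsilon/2$.

For the lower bound let $K=\lfloor\sqrt n\rfloor$. To each catalog member associate the distribution on $[K]$ with $q_i\propto1+d_{2i-1}+d_{2i}$. Its normalizing constant is at most $K+2m$. Given a sorted distribution $p$ on $[K]$, consider
$$s=(p_1,-p_1,\dots,p_K,-p_K,0,\dots,0).$$
By (3), $\mathrm{OPT}(s)\le1/m$.

Since $L\preceq2D$, we have $(I+L)^{-1}\succeq(I+2D)^{-1}$. By the rearrangement inequality, every placement has index at least
$$\sum_{i\le K}p_i^2\Big(\frac1{1+2d_{2i-1}}+\frac1{1+2d_{2i}}\Big)\ge\sum_{i\le K}\frac{2p_i^2}{1+d_{2i-1}+d_{2i}}\ge\frac{2(1+\chi^2(p\|q))}{K+2m}.$$
If this member has ratio at most $1+\epsilon$ on $s$, then
$$1+\chi^2(p\|q)\le(1+\epsilon)\Big(1+\frac K{2m}\Big)\le1+2\epsilon,$$
where we used $K/(2m)\le\frac12\min\{1,\epsilon\}$. The associated distributions therefore form a $2\epsilon$-cover on $[K]$, and Lemma 5 applies. ∎

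**Sparsity.** Our weighted networks can be made sparse by the argument of [14]. For $0<\epsilon\le1$, every Laplacian $L$ has a sparsifier $L'$ with $O(n/\epsilon^2)$ edges and $L\preceq L'\preceq(1+\epsilon)L$ [2]. Rescaled to total weight $m$, it dominates $L/(1+\epsilon)$. So it increases the index by a factor of at most $1+\epsilon$, for all opinions at once.

### 3.5 Optimizing over Unweighted Graphs

In this subsection all networks are simple unweighted graphs with exactly $m$ edges, and ratios are taken against the best such graph.

**Theorem 5.** Let $2n\le m\le\binom n2$ and $\ell=\ln(n^2/m)$.

(a) Some graph has ratio $O(\ell)$ on all opinions under placement by rank.

(b) Every graph has ratio $\Omega(\ell)$ on some binary opinions under every placement. If its maximum degree is $O(m/n)$, this improves to $\Omega(n^2/m)$.

Both parts use one construction.

**Lemma 6.** Let $2n\le m\le\binom n2$, and let $t_1,\dots,t_n\in[0,n]$ have sum at most $m/2$. There is a connected simple graph with $m$ edges such that, for all centered $r$,
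$$\mathcal E_G(r)\le14\sum_i\frac{r_i^2}{\max\{t_i,\ m/(4n)\}}.$$

*Proof.* Let $b=\lfloor m/(2n)\rfloor\ge\max\{1,m/(4n)\}$. Join each of the first $b$ nodes to all other nodes. Cut the periodic list $1,\dots,n,1,\dots,n,\dots$ into consecutive segments $T_1,\dots,T_n$ with $|T_i|=\lfloor t_i\rfloor$, and join $i$ to $T_i\setminus\{i\}$. Each node lies in at most $2b$ segments. We have used at most $m$ distinct edges, and we add arbitrary edges to reach $m$.

Since $r$ is centered, it suffices to test centered vectors $x$. For these,
$$b\|x\|_2^2\le\sum_{i\le b}\sum_j(x_i-x_j)^2\le2x^TLx,$$
and
$$\sum_i\lfloor t_i\rfloor x_i^2\le2\sum_i\sum_{j\in T_i}\big((x_i-x_j)^2+x_j^2\big)\le4x^TLx+4b\|x\|_2^2\le12x^TLx.$$
So $\sum_i(\lfloor t_i\rfloor+b)x_i^2\le14x^TLx$. Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 5.* (a) Let $M=m/(32\ell)$, $k_i=\min\{i,n+1-i\}$ and $t_i=\min\{n,M/k_i\}$. Using $\ell\ge\ln2$ and $1+\ln\ell\le\ell$,
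$$\sum_it_i\le2\int_0^n\min\{n,M/y\}\,dy=2M\big(1+\ell+\ln(32\ell)\big)\le14M\ell\le m/2.$$
Let $G$ be the graph of Lemma 6. A sorted centered $r$ has $k_i|r_i|\le\|r\|_1$ for every $i$, so
$$\mathcal E_G(r)\le14\big(\|r\|_2^2/n+\|r\|_1^2/M\big).$$

Every simple graph has $L\preceq nI$. Applying Lemma 1 to the best simple graph for a sorted $s$ therefore gives a centered $r$ for which the optimum is at least
$$\|s-r\|_2^2+\max\big\{\|r\|_2^2/n,\ \|r\|_1^2/(4m)\big\}.$$
Sorting $r$ does not increase this expression. By Lemma 1, the ratio of $G$ is at most $14(1+4m/M)=O(\ell)$.

(b) Let $a_0=\lceil m/(4n)\rceil$, so that $a_0\le m/(2n)\le n/4$. For an integer $a\in[a_0,n/4]$, give opinion 1 to $2a$ agents and opinion 0 to the rest. Apply Lemma 6 with $t_i=m/(4a)$ on those $2a$ agents and $t_i=0$ elsewhere. By Lemma 1 with $r=s$, the optimum is at most
$$14\Big(2a\cdot\frac{4a}m+n\Big(\frac{2a}n\Big)^2\frac{4n}m\Big)=\frac{336a^2}m.$$
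By (9), a graph with ratio at most $\alpha$ on all binary opinions must satisfy
$$1+d_a\ge\frac m{1344\,\alpha a}.$$
Summing over $a$ gives $n+2m\ge m(\ell-\ln2)/(1344\alpha)$. Together with $\alpha\ge1$, this yields $\alpha=\Omega(\ell)$. If $d_1=O(m/n)$, the single choice $a=a_0$ yields $\alpha=\Omega(n^2/m)$. ∎

Since $L\preceq nI$ for the optimum, every simple graph has ratio at most $(1+n)/(1+\lambda_2)$ in this setting. So with high probability, an Erdős–Rényi graph with edge probability $\rho=\omega(\log n/n)$ has worst-case ratio $\Theta(1/\rho)$ against the unweighted optimum. Even for this weaker benchmark, it gives a constant factor only at constant density.

## 4 Conclusion

For total weight $m\ge n$, no single network is within a constant factor of the optimal polarization–disagreement index for all opinions. Regular expanders lose a linear factor, while a power law network with the extreme agents as hubs loses a logarithmic one, which is best possible. For any fixed ratio above one, polynomially many networks are necessary and sufficient.

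Several questions remain. With arbitrary placement and real-valued opinions, our bounds on the best ratio are $(\frac14-o(1))\ln n$ and $1+\ln n$. What is the right constant? What is the sharp constant in the exponent of Theorem 4? Finally, Lemma 1 relies on polarization and disagreement having equal weight. Which fixed topology is best for polarization alone?
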